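# Sparse Optimal Transformations without a Pilot Estimate: A Cube-Root Threshold for Variable Selection

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Huang and Zhu showed that some local minimizer of their SPOT-SICA criterion selects the right variables, provided that a transformation model holds and an accurate estimate of the response transformation is supplied. We prove exact selection for every joint global minimizer of the criterion, subject to a cap on the model size. No pilot estimate, transformation model or irrepresentable condition is needed. With $s$ active variables among $p$, the required signal strength drops from at least $s^{11/10}n^{-1/5}$ to $n^{-1/3}+\sqrt{\log p/n}$. Under a spectral gap condition, a polynomial-time algorithm has the same guarantee. A lower bound shows that this threshold is minimax, up to one factor of $\log n$ in its first term.

## KEYWORDS

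Isotonic regression, minimax lower bound, optimal transformation, sparse additive model, variable selection

## 1 INTRODUCTION

A complicated regression relationship often becomes simple once the variables are put on suitable scales. Breiman and Friedman [4] made the choice of scales part of the fitting problem. Given a response $Y$ and predictors $\mathbf X=(X_1,\dots,X_p)$, the version of their problem that preserves the order of the responses is

$$\min_{h,f_1,\dots,f_p}\ \mathbb E\Big\{h(Y)-\sum_{j=1}^pf_j(X_j)\Big\}^2,\tag{1}$$

where $h$ is nondecreasing, $\mathbb Eh=\mathbb Ef_j=0$ and $\mathbb Eh^2=1$. We write the solution as $h^*$ and $f^*=\sum_jf_j^*$. For the case where few $f_j^*$ are nonzero, Huang and Zhu [11] proposed SPOT-SICA, which adds the SICA penalty of Lv and Fan [15] to a sample version of (1).

Their main result, Theorem 4.1 of [11], has three limitations. First, it assumes a uniformly consistent estimate of $h^*$, so it does not cover the joint estimation of $h$ and $f$ that the method performs. Second, it asserts only that a good local minimizer exists, and it does so under a Gaussian transformation model and an irrepresentable condition. Third, its rate conditions force the weakest active component to have norm much larger than $s^{11/10}n^{-1/5}$.

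We address all three. Our target is the solution of (1), with no model for $Y$ given $\mathbf X$ and no smoothness condition on $h^*$. We show that a signal strength of order

$$\mu_n=n^{-1/3}+\sqrt{\log p/n}$$

suffices for exact selection, and that it is necessary up to a factor of $\log n$ in the first term. The cube-root term remains even when each $f_j^*$ is known up to one scalar.

Several earlier results are close to ours. Burman [6] obtained rates for spline estimates of optimal transformations in fixed dimension. Balakrishnan et al. [1] proved persistence and marginal screening results for sparse additive canonical correlation analysis (CCA). For linear sparse CCA, Gao et al. [9] treat estimation and Laha and Mukherjee [14] treat support recovery. Tan [16] and Dai et al. [7] allow an unknown transformation or link, but assume a model with a linear index. Huang et al. [10] and Wahl [19] study selection in additive regression with an untransformed response. To our knowledge, neither joint selection consistency nor a selection threshold was known for (1).

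Our setting differs from these in two ways. Only the additive fit of $h^*$ is assumed sparse and smooth, so the fit of any other candidate $h$ may be dense and rough. Also, the monotonicity constraint may be active at the solution. This makes $f^*$ a nonsmooth functional of the distribution, which is the source of our lower bound.

Section 2 fixes notation. Section 3 describes the estimator and the algorithm, Section 4 states the results, and Section 5 concludes. All proofs are in the supplementary materials that follow the references.

## 2 NOTATIONS AND ASSUMPTIONS

We observe $n$ independent copies of $(\mathbf X,Y)$, where $\mathbf X\in[0,1]^p$ and $Y$ has a continuous distribution function. Let $P$ be their law and $P_n$ the empirical measure. The inner products and norms of $L^2(P)$ and $L^2(P_n)$ are $\langle\cdot,\cdot\rangle,\|\cdot\|$ and $\langle\cdot,\cdot\rangle_n,\|\cdot\|_n$. We write $\operatorname{sd}$ for standard deviation under $P$. A function $h$ is *standardized* if $P_nh=0$ and $\|h\|_n=1$.

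Let $A$ be the orthogonal projection of $L^2(P)$ onto the closure of the additive functions of $\mathbf X$. Then $f^*=Ah^*$, and $R=\|f^*\|$ is the maximal correlation in (1). Put

$$S=\{j:f_j^*\ne0\},\qquad s=|S|\ge1,\qquad \tau=\min_{j\in S}\|f_j^*\|.$$

For each $j$, let $\{\psi_{jk}\}_{k\ge0}$ be an orthonormal basis of $L^2[0,1]$ with $\psi_{j0}=1$ and $|\psi_{jk}|\le B$. The coefficients of $f_j^*$ with $k\ge1$ form the sequence $\boldsymbol\beta_j^*$. Given a truncation level $d$, let $V_J$ be the span of the constant function and $\{\psi_{jk}(X_j):j\in J,\ k\le d\}$. The projections onto $V_J$ in $L^2(P)$ and $L^2(P_n)$ are $\Pi_J$ and $\hat\Pi_J$. Components of fitted functions are always centered under $P_n$.

## 3 SPARSE OPTIMAL TRANSFORMATIONS

We study the problem

$$\min\ Q(h,f)=\frac12\Big\|h-\sum_jf_j\Big\|_n^2+\lambda\sum_j\rho_a(\|f_j\|_n).\tag{2}$$

The minimum is over standardized $h$ in a class $\mathcal K$ and centered $f_j\in V_j$, at most $m$ of which are nonzero. Apart from the cap $m$, this is the criterion of [11]. The cap can be chosen from $n$ and $p$ alone (Corollary 4.3).

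### 3.1 SICA Penalty

The penalty is

$$\rho_a(t)=\frac{(1+a)t}{a+t}\quad(t>0),\qquad\rho_a(0)=0.\tag{3}$$

At $a=0$ it counts the nonzero components. We work with small $a$, as Assumption 1(B) of [11] also requires.

### 3.2 Monotone Transformation on Response

The class $\mathcal K$ may be any nonrandom set of nondecreasing functions that is closed under adding constants and multiplying by positive numbers. It must contain a good approximation to $h^*$.

One choice is the set of all nondecreasing functions, which needs no tuning. Another, for $Y\in[0,1]$, is the set of splines with nondecreasing B-spline coefficients used in [11]. It contains Schoenberg's approximation to $h^*$ [8], which converges boundedly at the continuity points of $h^*$ and hence in $L^2(P)$. Our results place no upper limit on the number of knots.

### 3.3 Algorithm

For standardized nondecreasing $h$ and $|J|\le m$, define

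$$F(h,J)=\tfrac12\|h-\hat\Pi_Jh\|_n^2+\lambda|J|.\tag{4}$$

Algorithm 1 decreases $F$ by combining alternating monotone regression, which goes back to Kruskal [13] and to ACE [4], with forward and backward steps in the manner of Zhang [21].

**Algorithm 1** (input: the data and $d,m,\lambda$)

A move is accepted only if it lowers $F$ by more than $1/n$. There are two kinds of move.

- **(I)** Add, delete or exchange one index of $J$, keeping $|J|\le m$.
- **(II)** If $\hat\Pi_Jh\neq0$, replace $h$ by the standardized isotonic regression of $\hat\Pi_Jh$ on $Y$.

Let $M=\lceil\log n\rceil$. For each nonconstant integer sequence $0\le\ell_1\le\dots\le\ell_M\le M$:

1. Set $J=\emptyset$, and let $h$ be the standardization of $Y_i\mapsto\ell_{\lceil M\operatorname{rank}(Y_i)/n\rceil}$.
2. Make moves (I) until none is accepted.
3. Make moves (I) and (II) until none is accepted.

Return $\hat h=h$ and $\hat f=\hat\Pi_Jh$ from the run with the smallest final $F$.

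There are at most $4^M\le4n^{1.4}$ runs. Each accepts at most $n/2$ moves, because $F$ starts at $1/2$ and is nonnegative. Finding a move takes $O(mp)$ least squares fits and one isotonic regression, so the total cost is polynomial.

## 4 THEORETICAL PROPERTIES

The constants $B\ge1$, $c_0\in(0,1]$ and $\gamma\in(0,R^2]$ below are fixed. Everything else may vary with $n$.

**Assumption 1.**

(A) $|h^*|\le B$, $|f^*(\mathbf X)|\le B$ almost surely, and $\sum_kk^4\beta_{jk}^{*2}\le B^2$ for all $j$.

(B) Each $X_j$ has a density with values in $[c_0,c_0^{-1}]$.

(C) For $|J|\le2m$ and mean-zero functions $g_j(X_j)$, we have $\|\sum_{j\in J}g_j\|^2\ge c_0\sum_{j\in J}\|g_j\|^2$. For $J=S$, we also have $\|\sum_{j\in S}g_j\|^2\le c_0^{-1}\sum_{j\in S}\|g_j\|^2$.

The Sobolev condition in (A) is that of [11]. Boundedness is implicit there too, since $h^*$ is continuous on $[0,1]$ and $f^*=\mathbb E[h^*(Y)\mid\mathbf X]$. Condition (C) is the usual sparse eigenvalue condition [19]. It allows designs that violate irrepresentability, but unlike the eigenvalue condition of [11] it involves sets other than $S$.

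Without a pilot estimate, $h^*$ must be identifiable from (1). Write a nondecreasing mean-zero $h\in L^2(P)$ as $h=ch^*+u$ with $u\perp h^*$. Then $c\ge0$, because nondecreasing functions are nonnegatively correlated. Moreover,

$$\|Ah\|^2=c^2R^2+2c\langle u,f^*\rangle+\|Au\|^2,\qquad\langle u,f^*\rangle\le0.\tag{5}$$

The inequality follows from $\|A(h^*+th)\|\le R\|h^*+th\|$ as $t\downarrow0$.

**Assumption 2.** For every such $h$, $\|Ah\|^2\le R^2\|h\|^2-\gamma\|u\|^2$.

**Assumption 3.** For every such $h$, $\|Au\|^2\le(R^2-\gamma)\|u\|^2$.

Assumption 2 says that the population criterion grows quadratically away from $h^*$. Assumption 3 implies it by (5), and we need Assumption 3 only for the algorithm. Both hold if the unconstrained Breiman–Friedman solution is monotone and the ACE operator has spectral gap $\gamma$.

**THEOREM 4.1.** *For each $\eta\in(0,1)$ there are constants $K,C$, depending only on $B,c_0,\gamma,\eta$, with the following property. Let Assumptions 1 and 2 hold, and let $\mu\in(0,1)$ satisfy*

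$$\mu\ge\max\Big\{n^{-1/3},\ \sqrt{\frac{d+\log p}{n}},\ \frac{\sqrt s}{d^2}\Big\},\qquad Ks\le m\le\frac1{d\mu^2\log^3(1/\mu)},\tag{6}$$

$$K\mu^2\le\lambda\le\tau^2/K,\qquad0\le a\le\frac{\mu^2}{m\sqrt\lambda}.\tag{7}$$

*Suppose that some $h^\dagger\in\mathcal K$ has $\|h^\dagger-h^*\|\le\mu^2$. Then, with probability at least $1-\eta$, every global minimizer $(\hat h,\hat f)$ of (2) satisfies:*

*(i) $\{j:\hat f_j\ne0\}=S$;*

*(ii) $\max_j\|\hat{\boldsymbol\beta}_j-\boldsymbol\beta_j^*\|_2\le C\mu$, where $\hat{\boldsymbol\beta}_j$ is the coefficient sequence of $\hat f_j$;*

*(iii) $\|\hat h-h^*\|_n\le C\mu$.*

*If $h$ is instead fixed at a standardized pilot estimate with $\|h-h^*\|_n\le\mu$, then (i) and (ii) hold without Assumption 2.*

Since $\eta$ is arbitrary, the probability of exact selection tends to one whenever (6) and (7) hold with $K\to\infty$.

**THEOREM 4.2.** *Under Assumptions 1 and 3 and conditions (6) and (7), the output of Algorithm 1 satisfies (i)–(iii) with probability at least $1-\eta$.*

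**COROLLARY 4.3.** *Take $K$ sufficiently large and set*

$$\mu=\mu_n,\qquad d=\lceil\mu_n^{-4/5}\rceil,\qquad m=\Big\lfloor\frac{\mu_n^{-6/5}}{2\log^3(1/\mu_n)}\Big\rfloor,\qquad\lambda=K\mu_n^2,$$

*with $a$ as in (7). Then (6) and (7) hold whenever $\tau\ge K\mu_n$ and $s\le m/K$. If $\mathbf X_S$ has a positive density on $[0,1]^s$, the condition on $s$ follows from the condition on $\tau$.*

Our hypotheses and those of [11] are not nested, but the rates can be compared directly if their empirical signal strength is identified with $\tau$. With their parameter $\lambda_n$, their theorem requires

$$\tau\gg n^{-\alpha}\gg\lambda_nd\sqrt s,\qquad\lambda_n\gtrsim\sqrt{(d+\log p)/n}+sd^{-2},$$

and it bounds the coefficient error by a multiple of $n^{-\alpha}d^{-1/2}$. Optimizing over $d$ and using $s\tau^2\lesssim1$ gives the following comparison for $\log p\le n^{1/5}$.

| | Theorem 4.1 of [11] | Corollary 4.3 |
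|---|---|---|
| Response transformation | pilot estimate | estimated jointly |
| Solutions covered | some local minimizer | all global minimizers, and Algorithm 1 |
| Signal strength | $\gg s^{11/10}n^{-1/5}$ | $\gtrsim n^{-1/3}$ |
| Error bound | $\gg s^{9/10}n^{-3/10}$ per coefficient | $\lesssim n^{-1/3}$ per component |
| Sparsity allowed | $s\ll n^{1/8}$ | $s\lesssim n^{2/5}/\log^3n$ |

For any $p$, their rate conditions imply $\mu_n=o(\tau)$ and $s\mu_n\to0$, and hence the conditions on $\tau$ and $s$ in Corollary 4.3.

The cap can be removed at some cost. By (20) below, an uncapped minimizer has at most $1/\lambda$ nonzero components, so Theorem 4.1 covers it when $m=\lceil1/\lambda\rceil$ is admissible. For $\log p\le n^{1/3}$, take $\mu=2n^{-1/3}$, $d=\lceil s^{1/4}n^{1/6}\rceil$ and $\lambda=2d\mu^2\log^3(1/\mu)$. Then $\tau\gtrsim s^{1/8}n^{-1/4}\log^{3/2}n$ suffices, which still improves on [11].

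The next result shows that Corollary 4.3 is nearly the best possible.

**THEOREM 4.4.** *Let $B\ge2$ and $\gamma\le1/(128B^2)$. There is a constant $c_1>0$ such that, for all large $n$ and all $2\le p\le e^n$, every selector $\hat S$ has $\Pr(\hat S\ne S)\ge1/3$ under some law that satisfies Assumptions 1–3 and has*

$$\tau\ge c_1\Big(\frac{n^{-1/3}}{\log n}+\sqrt{\frac{\log p}n}\Big).$$

*The law can be chosen so that $\mathbf X$ is uniform, $s\le2$, $\mathbb E[h^*(Y)\mid\mathbf X]=f^*(\mathbf X)$, and each $f_j^*$ is a multiple of $\psi_{j1}$.*

For designs with a positive density, the minimax threshold is therefore determined at every sparsity level up to a factor of $\log n$. When $\log p\ge n^{1/3}$, it is determined up to a constant.

## 5 CONCLUSIONS

Joint minimization of the SPOT-SICA criterion recovers the support of the monotone optimal transformations at nearly the smallest possible signal strength. Under a spectral gap, so does a polynomial-time descent method. Our results are theoretical, and the constants have not been optimized. It remains open to find the exact logarithmic factor in the threshold and to treat unbounded transformations.

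## SUPPLEMENTARY MATERIALS

### A Conventions and Tools

The symbol $C$ denotes constants that depend on $B,c_0,\gamma,\eta$ but not on $K$. The symbol $o(1)$ denotes a quantity that tends to zero uniformly as $\mu\to0$. Assumption 1(C) gives $s\tau^2\le1/c_0$, and (7) gives $\mu\le\tau/K$. Taking $K$ large therefore makes every $o(1)$ term small and ensures $\lambda\le1$.

Put $L=\log(1/\mu)$ and $D=sd$. Condition (6) implies

$$n\ge\mu^{-3},\qquad D\le md\le\mu^{-2}L^{-3},\qquad D/n\le\mu L^{-3},\qquad dD\le n.\tag{8}$$

By the probability integral transform, we may assume that $Y$ is uniform on $[0,1]$. We use four published results.

**(T1)** Talagrand's inequality [3]. Consider a class of functions bounded by $b$, with variances at most $\sigma^2$, and let $W=\sup_g|(P_n-P)g|$. Then $W\le2\mathbb EW+C(\sigma\mu+b\mu^2)$, except with probability $e^{-3n\mu^2}$. We apply this to at most $Cp5^d\le Ce^{2n\mu^2}$ classes, so the total failure probability is $o(1)$.

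**(T2)** Matrix Bernstein inequality [17, Theorem 6.1.1]. Suppose that $\|g\|_\infty^2\le r\|g\|^2$ on each of two linear spaces $U,U'$, and that $r\log(2r)\le n$. Then $\mathbb E\sup|(P_n-P)(gg')|\le C\sqrt{r\log(2r)/n}$, where the supremum is over unit vectors $g\in U$ and $g'\in U'$.

**(T3)** [5, Theorem 1.1]. Let $\Psi\in\mathbb R^q$ be a random vector with coordinates bounded by $B$, and let $\mathcal T$ lie in the $\ell_1$ ball of radius $\sqrt r$. Let $\delta$ be below an absolute constant, and suppose that $n\ge CB^2\delta^{-2}r\log(eq)\log^2(rB^2/\delta)$. Then, except with probability $2e^{-\delta^2n/(rB^2)}$,
$$\sup_{\beta\in\mathcal T}|(P_n-P)(\beta^T\Psi)^2|\le C\delta\Big(1+\sup_{\beta\in\mathcal T}P(\beta^T\Psi)^2\Big).$$

**(T4)** [18, Theorem 2.7.5 and Lemma 3.4.2]. Uniformly bounded monotone functions have $L^2(P)$ bracketing entropy at most $C/r$ at radius $r$. A uniformly bounded class with this entropy bound and with norms at most $C\mu$ satisfies $\mathbb E\sup|(P_n-P)g|\le C\{\sqrt{\mu/n}+1/(n\mu)\}$. By (8), this is at most $C\mu^2$.

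We also use Markov's inequality fewer than ten times, each time with failure probability $\eta/20$.

### B Geometry of the Sample Problem

Let $\bar h=(h^*-P_nh^*)/\sigma_n$ be the standardization of $h^*$, and let $\bar f=\hat\Pi_S\bar h$. For a standardized nondecreasing $h$, write

$$h=c\bar h+u,\qquad\langle u,\bar h\rangle_n=0,\qquad x=\|u\|_n,\qquad z=x+\mu.$$

Then $c\ge0$ and $c^2+x^2=1$, so $\|h-\bar h\|_n\le\sqrt2x$.

**PROPOSITION B.1.** *With probability at least $1-\eta/2$, the following statements hold for all such $h$ and all $|T|\le2m$.*

*(a) $\|g\|_n=(1+o(1))\|g\|$ on $V_T$. Hence $\sum_{j\in T}\|g_j\|_n^2\le C\|\sum_{j\in T}g_j\|_n^2$ for empirically centered $g_j\in V_j$.*

*(b) $\|\bar f\|_n=R+o(1)$, and*
$$\|\bar h-h^*\|_\infty+\max_j\operatorname{sd}(\bar f_j-f_j^*)+\max_j\|\hat\Pi_j(\bar h-\bar f)\|_n\le C\mu.$$

*(c) Under Assumption 2,*
$$2c\langle u,\bar f\rangle_n+\|\hat\Pi_Tu\|_n^2\le(R^2-3\gamma/4)x^2+C\mu^2.$$

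*(d) Under Assumption 3,*
$$\langle u,\bar f\rangle_n\le C\mu z,\qquad\|\hat\Pi_Tu\|_n^2\le(R^2-3\gamma/4)x^2+C\mu^2.$$

*Proof.* **Step 1: part (a).** Let $g\in V_T$, $T\neq\emptyset$, have coefficient vector $\beta$, including the intercept. By Assumption 1(B,C), the squares of its non-intercept coefficients sum to at most $c_0^{-2}\operatorname{sd}(g)^2$. The intercept is at most $|Pg|$ plus $B$ times the $\ell_1$ norm of the other coefficients. Therefore

$$\|g\|_\infty\le B\|\beta\|_1\le C\sqrt{|T|d}\,\|g\|.\tag{9}$$

Apply (T3) to the unit spheres of all the spaces $V_T$, with $q=pd+1$, $r=Cmd$ and $\delta=L^{-1/4}$. Since $\log(eq)\le Cn\mu^2$, the required sample size is at most $CnL^{-1/2}$ by (8), and the failure probability is $o(1)$. This proves the norm equivalence. Minimizing over added constants gives the same equivalence for standard deviations, and Assumption 1(C) completes (a).

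**Step 2: part (b).** Markov's inequality gives $|P_nh^*|+|\sigma_n-1|\le Cn^{-1/2}$, so $\|\bar h-h^*\|_\infty\le C\mu$.

Let $f^\circ=\Pi_Sh^*=\Pi_Sf^*$. Let $g^\circ$ be obtained by truncating each $f_j^*$ at level $d$ and centering under $P$. Assumption 1 gives

$$\|f^*-g^\circ\|\le C\sqrt sd^{-2}\le C\mu,\qquad\|f^*-g^\circ\|_\infty\le Csd^{-3/2}\le C\mu\sqrt D\le C.$$

Thus $\|f^*-f^\circ\|\le C\mu$, and (9) applied to $f^\circ-g^\circ$ gives $\|f^\circ\|_\infty\le C$. The residual $\varepsilon=h^*-f^\circ$ is therefore bounded and orthogonal to $V_S$.

Let $Z$ be a vector of orthonormal basis functions of $V_S$. By (9), $\|Z\|_2^2\le CD$. Define

$$G=Z^TP_n(Z\varepsilon).$$

Then $\langle g,G\rangle=(P_n-P)(\varepsilon\,\Pi_Sg)$ for every $g\in L^2(P)$. A second moment bound and Markov's inequality give $\|G\|\le C\sqrt{D/n}$.

By (T2), $\hat\Sigma=P_n(ZZ^T)$ satisfies $\|\hat\Sigma-I\|_{\rm op}\le C\sqrt{DL/n}$. Since $\hat\Pi_Sh^*-f^\circ=Z^T\hat\Sigma^{-1}P_n(Z\varepsilon)$, we get

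$$\|\bar f-f^\circ-G\|_n\le C\mu+CD\sqrt L/n\le C\mu.\tag{10}$$

In particular, $\|\bar f\|_n=R+o(1)$.

Let $U$ be one of $V_j$, $\Pi_SV_j$, or the orthogonal complement of $V_{S\setminus\{j\}}$ in $V_S$. Each has dimension at most $d+1$. By (T1) and (9),

$$\sup_{g\in U,\ \|g\|\le1}|(P_n-P)(\varepsilon g)|\le C(\sqrt{d/n}+\mu+\sqrt D\mu^2)\le C\mu.\tag{11}$$

The third choice of $U$ shows that $G$ is within $C\mu$ of $V_{S\setminus\{j\}}$. By Assumption 1(C), the $j$th component of $G$ has standard deviation at most $C\mu$. The same assumption applies to $\bar f-f^*-G$, which has norm at most $C\mu$ by (10). Hence $\operatorname{sd}(\bar f_j-f_j^*)\le C\mu$.

Next take $g$ in a $1/2$-net, of size at most $5^{d+1}$, of the unit sphere of $V_j$. Apply (T1) to $\{gg':g'\in V_S,\ \|g'\|\le1\}$. Here $\mathbb EW\le C\sqrt{D/n}$, $\sigma\le C\sqrt d$ and $b\le C\sqrt{dD}$. It follows that, for every unit $g\in V_j$,

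$$|(P_n-P)(gG)|\le C(\sqrt{D/n}+\sqrt d\,\mu)\sqrt{D/n}\le C\mu.$$

Now decompose

$$\langle g,\varepsilon-G\rangle_n=\langle g,f^*-f^\circ\rangle+(P_n-P)(g\varepsilon)-\langle g,G\rangle-(P_n-P)(gG).$$

Each term is at most $C\mu$ in absolute value, the middle two by (11). Together with (10), this finishes (b).

**Step 3: functions of bounded variation.** For a function $v$ of $Y$, put $\|v\|_\mu=\|v\|+\mu\operatorname{TV}(v)$, where $\operatorname{TV}$ is total variation. Let $\mathcal W$ consist of $1$, $h^*$, $f^\circ$ and all $\psi_{jk}$ with $k\le d$. We claim that, for all $v$ and all $w\in\mathcal W$,

$$|(P_n-P)(vw)|+|\langle v,G\rangle_n|\le C\mu\|v\|_\mu,\qquad\|v\|\le\|v\|_n+o(1)\|v\|_\mu.\tag{12}$$

By homogeneity it suffices to consider $\mathcal B=\{v:\|v\|_\mu\le\mu\}$. Its members are differences of uniformly bounded monotone functions. So $\mathcal B$ and each $w\mathcal B$ have bracketing entropy at most $C/r$. The bound on $(P_n-P)(vw)$ follows from (T4) and (T1).

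We bound $\langle v,G\rangle$ by chaining. For fixed $v$, it is an average of independent centered variables with variance at most $C\|v\|^2$ and absolute value at most $C\sqrt D\|v\|$. Take nets of $\mathcal B$ at radii $r_l=2^{-l}\mu$, starting from $\{0\}$ and stopping once $r_l\le\mu^2$. At level $l$ there are at most $e^{C/r_l}$ increments, each of norm at most $3r_l$. By Bernstein's inequality, their expected maximum is at most $C(\sqrt{r_l/n}+\sqrt D/n)$. Summing over the $O(L)$ levels,

$$\mathbb E\sup_{v\in\mathcal B}|\langle v,G\rangle|\le C(\sqrt{\mu/n}+L\sqrt D/n)+\mu^2\mathbb E\|G\|\le C\mu^2.\tag{13}$$

We also need $\max_i|G(\mathbf X_i)|\le1$. Observation $i$ contributes at most $CD/n$ to $G(\mathbf X_i)=n^{-1}\sum_lZ_i^TZ_l\varepsilon_l$. Given observation $i$, the other summands are centered, with variance and absolute value at most $CD$. Since $D\le n^{2/3}$, Bernstein's inequality and a union bound give the claim with probability $1-o(1)$.

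Divide $[0,1]$ into $N=\lceil L/\mu^2\rceil$ equal bins. Since $n/N\gg\log N$, every bin has empirical mass $(1+o(1))/N$ with probability $1-o(1)$. For $v\in\mathcal B$, let $v_N\in\mathcal B$ be its binwise average. The oscillations of $v$ on the bins sum to at most one, so

$$P_n|v-v_N|\le2/N,\qquad\|v-v_N\|+\|v-v_N\|_n\le3/\sqrt N=o(\mu).$$

As $\|v_N\|_n=(1+o(1))\|v_N\|$, the last claim of (12) follows.

Finally, apply (T2) to $V_S$ and the space of binwise constant functions. Together with (13) and (8), it gives

$$|\langle v,G\rangle_n|\le P_n|v-v_N|+|\langle v_N,G\rangle|+C\mu\sqrt{NL/n}\,\|G\|\le C\mu^2.$$

This proves (12).

**Step 4: arbitrary monotone functions.** With probability $1-o(1)$, each of the tails $[0,\mu^2)$ and $(1-\mu^2,1]$ has empirical mass in $[\mu^2/2,2\mu^2]$. Given $h$, let $\tilde h$ equal $h$ on $[\mu^2,1-\mu^2]$, and extend it to the tails by its values at the two endpoints. Put $v=\tilde h-c\bar h$.

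On the upper tail, $u\ge h(1-\mu^2)-2B$. Hence $h(1-\mu^2)\le2B+\sqrt2x/\mu$. The lower tail is symmetric, so $\mu\operatorname{TV}(v)\le Cz$.

Also $h(1-\mu^2)\ge-2$, since otherwise $\|h\|_n>1$. Thus $-C\le v\le u$ on the upper tail, and similarly $u\le v\le C$ on the lower tail. Elsewhere $v=u$. Using Cauchy–Schwarz on the tails for the second bound, we obtain

$$\|v\|_n\le x+C\mu,\qquad P_n|u-v|\le C\mu z.$$

The last claim of (12) now gives $\|v\|\le x+C\mu+o(z)$, so $\|v\|_\mu\le Cz$. Since $G$ and the members of $\mathcal W$ are bounded on the sample, the first claim gives

$$|\langle u,w\rangle_n-\langle v,w\rangle|\le C\mu z\quad(w\in\mathcal W),\qquad|\langle u,G\rangle_n|\le C\mu z.\tag{14}$$

Define $u'=v-\langle v,1\rangle-\langle v,h^*\rangle h^*$. Because $\langle u,1\rangle_n=\langle u,h^*\rangle_n=0$, (14) yields $\|u'-v\|\le C\mu z$. Moreover,

$$\tilde h-P\tilde h=c'h^*+u',\qquad u'\perp h^*,\qquad|c'-c|\le C\mu,\qquad\|u'\|\le x+C\mu+o(z),\tag{15}$$

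where $c'=c/\sigma_n+\langle v,h^*\rangle$. By (10) and (14),

$$|\langle u,\bar f\rangle_n-\langle u',f^*\rangle|\le C\mu z.$$

For $g\in V_T$, (9) and (14) give

$$|\langle u,g\rangle_n-\langle u',g\rangle|\le C\sqrt{md}\,\mu z\|g\|=o(z)\|g\|.$$

Since $\langle u',g\rangle=\langle Au',g\rangle$, it follows that $\|\hat\Pi_Tu\|_n\le\|Au'\|+o(z)$.

The function in (15) is nondecreasing, so the population assumptions apply to it. Under Assumption 2, (5) gives $2c'\langle u',f^*\rangle+\|Au'\|^2\le(R^2-\gamma)\|u'\|^2$. Therefore

$$2c\langle u,\bar f\rangle_n+\|\hat\Pi_Tu\|_n^2\le(R^2-\gamma)x^2+C\mu z+o(z^2),$$

and $C\mu z+o(z^2)\le\gamma x^2/4+C\mu^2$ proves (c). For (d), use $\langle u',f^*\rangle\le0$ and $\|Au'\|^2\le(R^2-\gamma)\|u'\|^2$ separately. ∎

### C Proof of Theorem 4.1

We work on the event of Proposition B.1, intersected with the event $\|h^\dagger-h^*\|_n\le C\mu^2$ given by Markov's inequality. The method of counting false and missed variables follows the analysis of concave penalties in linear regression [20].

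**Step 1: three inequalities.** For a standardized nondecreasing $h$ and $|J|\le m$, put $T=S\cup J$, $f=\hat\Pi_Jh$, $N_+=|J\setminus S|$ and $N_-=|S\setminus J|$. Define

$$e=\|\hat\Pi_Th-f\|_n,\qquad\omega=\|\hat\Pi_T\bar h-\bar f\|_n,\qquad\Delta^2=\sum_{j\in T}\|f_j-\bar f_j\|_n^2.$$

Suppose that $r$ is empirically orthogonal to $V_I$ for some $I\subseteq T$. Then $g=\hat\Pi_Tr$ satisfies $\|g\|_n^2=\sum_{j\in T\setminus I}\langle r,g_j\rangle_n$. Cauchy–Schwarz and Proposition B.1(a) give $\|g\|_n^2\le C\sum_{j\in T\setminus I}\|\hat\Pi_jr\|_n^2$. Taking $I=S$ and $I=J$ in turn,

$$\omega^2\le C\mu^2N_+,\qquad e^2\le C\sum_{j\in S\setminus J}\|\hat\Pi_j(h-f)\|_n^2.\tag{16}$$

By the triangle inequality, $\|f-\bar f\|_n\le e+\|h-\bar h\|_n+\omega$. By parts (a) and (b), $\|\bar f_j\|_n\ge\tau/2$ for $j\in S$. Hence

$$\frac{\tau^2}4N_-+\sum_{j\in J\setminus S}\|f_j\|_n^2\le\Delta^2\le C(e^2+\omega^2+\|h-\bar h\|_n^2).\tag{17}$$

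Expanding $h=c\bar h+u$ gives

$$\|\hat\Pi_Th\|_n^2\le(1-x^2)\|\bar f\|_n^2+\omega^2+2x\omega+2c\langle u,\bar f\rangle_n+\|\hat\Pi_Tu\|_n^2.$$

By parts (b) and (c), (16), and $2x\omega\le\gamma x^2/8+C\omega^2$,

$$\|f\|_n^2+e^2=\|\hat\Pi_Th\|_n^2\le\|\bar f\|_n^2-\frac\gamma2x^2+C\mu^2(1+N_+).\tag{18}$$

**Step 2: the penalty at a minimizer.** Let $(\hat h,\hat f)$ be a global minimizer, and suppose that $t=\|\hat f_j\|_n>0$. Rescale this component to have norm $t'$. The criterion becomes a constant plus $\phi(t')=(t'-\xi)^2/2+\lambda\rho_a(t')$, for some $\xi$. Since $\phi'(t)=0$,

$$0\le\phi(0)-\phi(t)=\frac{t^2}2-\frac{\lambda(1+a)t^2}{(a+t)^2}.\tag{19}$$

Thus $a+t\ge\sqrt{2\lambda}$, and

$$\tfrac12\le1-a/\sqrt\lambda\le\rho_a(t).\tag{20}$$

Take $h=\hat h$, and let $J$ be the support of $\hat f$. Compare $(\hat h,\hat f)$ with the standardization of $h^\dagger$ and its least squares fit on $V_S$. That standardization is within $C\mu^2$ of $\bar h$ in $\|\cdot\|_n$. Using (20), $\rho_a\le1+a$ and $ma\sqrt\lambda\le\mu^2$, we obtain

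$$F(h,J)+\tfrac12\|\hat f-f\|_n^2\le F(\bar h,S)+C\mu^2.$$

**Step 3: conclusion.** Since $F(h,J)=(1-\|f\|_n^2)/2+\lambda|J|$, the last display and (18) give

$$e^2+\frac\gamma2x^2+\|\hat f-f\|_n^2+2\lambda N_+\le2\lambda N_-+C\mu^2(1+N_+).\tag{21}$$

The term $C\mu^2N_+$ is absorbed on the left because $\lambda\ge K\mu^2$. Then (16) and (17) yield

$$\tau^2N_-+\lambda N_+\le C(\lambda N_-+\mu^2).$$

As $\tau^2\ge K\lambda\ge K^2\mu^2$, both integers $N_+$ and $N_-$ vanish for large $K$. This proves (i).

Now (21) and (17) give $x+\Delta+\|\hat f-f\|_n\le C\mu$. Claims (ii) and (iii) follow from parts (a) and (b) and from $\operatorname{sd}(\hat f_j-f_j^*)^2\ge c_0\|\hat{\boldsymbol\beta}_j-\boldsymbol\beta_j^*\|_2^2$.

For a fixed pilot $h$, compare instead with $(h,\hat\Pi_Sh)$. In place of (18), use

$$\|\hat\Pi_Th\|_n^2-\|\hat\Pi_Sh\|_n^2\le(\omega+C\mu)^2.$$

This gives (21) without the $x^2$ term. Inequalities (16) and (17) use neither monotonicity nor Assumption 2, and $\|h-\bar h\|_n\le C\mu$ by hypothesis. The rest of the argument is unchanged. ∎

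### D Proofs of Theorem 4.2 and Corollary 4.3

We keep the notation of Section C and work on the event of Proposition B.1.

**Step 1: pairs that accept no move (I).** Let $r=h-f$. Deleting $j\in J$ changes $F$ by at most $\|f_j\|_n^2/2-\lambda$. Hence $\|f_j\|_n^2\ge\lambda$, and (17) gives

$$\Delta^2\ge\tau^2N_-/4+\lambda N_+.$$

Let $j\in S\setminus J$. If $|J|<m$, then adding $j$ is rejected, so $\|\hat\Pi_jr\|_n^2\le3\lambda$.

If $|J|=m$, choose $i\in J\setminus S$ with $\|f_i\|_n^2\le\Delta^2/(m-s)$. Since $\langle r,f_i\rangle_n=0$,

$$\|r+f_i-\tfrac12\hat\Pi_jr\|_n^2\le\|r\|_n^2-\tfrac12\|\hat\Pi_jr\|_n^2+2\|f_i\|_n^2.$$

Exchanging $i$ for $j$ is rejected, so $\|\hat\Pi_jr\|_n^2\le4\Delta^2/(m-s)+4/n$.

In both cases, (16) gives

$$e^2+\omega^2\le C\Big(\lambda N_-+\mu^2N_++\frac{s\Delta^2}{m-s}\Big)\le C\Delta^2/K.$$

Substituting into (17), we find that for large $K$

$$\tau^2N_-/4+\lambda N_+\le\Delta^2\le Cx^2,\qquad e+\omega\le Cx/\sqrt K.\tag{22}$$

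**Step 2: the best run ends near $\bar h$.** The function $\bar h$ is nondecreasing and bounded by $2B$. Average it over the $M$ rank blocks, round it to a grid of $M+1$ values in $[-2B,2B]$, and standardize. The result is one of the starting points, and it has $x\le C/\sqrt M=o(1)$.

After line 2 of that run, (22) gives $\|f-\bar f\|_n=o(1)$ and $\lambda|J|\le\lambda s+o(1)\le C/K+o(1)$. Therefore the returned pair has

$$F\le(1-R^2)/2+C/K+o(1).$$

For this pair, $\|f\|_n^2\ge1-2F>0$ and $\mu^2N_+\le\lambda|J|/K\le1/K$. Inequality (18) then gives $x^2\le C/K+o(1)$. In particular $c^2\ge1/2$.

**Step 3: no move (II) is accepted.** Let $f^\uparrow$ be the isotonic regression of $f$ on $Y$, and put $\kappa=\langle h,f\rangle_n=\|f\|_n^2$. Because $f^\uparrow$ is the projection of $f$ onto a convex cone, $\langle f^\uparrow,f\rangle_n=\|f^\uparrow\|_n^2$, and $\langle g,f\rangle_n\le\langle g,f^\uparrow\rangle_n$ for all nondecreasing $g$.

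Move (II) lowers $F$ by at least $\|f^\uparrow\|_n-\kappa$. Since it is rejected,

$$\kappa\le\langle h,f^\uparrow\rangle_n\le\|f^\uparrow\|_n\le\kappa+1/n,\qquad\|f^\uparrow-\kappa h\|_n^2\le\|f^\uparrow\|_n^2-\kappa^2\le2/n.$$

Put $w=\bar h-ch=x^2\bar h-cu$. It is empirically orthogonal to $h$ and has $\|w\|_n=x$. Thus

$$\langle w,f\rangle_n\le\langle w,f^\uparrow-\kappa h\rangle_n+c(\langle h,f^\uparrow\rangle_n-\kappa)\le C\mu z.$$

On the other hand, parts (b) and (d) of Proposition B.1 and $c^2\ge1/2$ give

$$\begin{aligned}\langle w,\hat\Pi_Th\rangle_n&=cx^2\|\hat\Pi_T\bar h\|_n^2-c\|\hat\Pi_Tu\|_n^2-(c^2-x^2)\langle u,\hat\Pi_T\bar h\rangle_n\\&\ge\gamma x^2/2-C\mu z-x\omega.\end{aligned}$$

The two inner products differ by at most $xe$. By (22),

$$\gamma x^2/2\le C\mu(x+\mu)+Cx^2/\sqrt K,$$

so $x\le C\mu$. Then (22) forces $N_+=N_-=0$ and $\Delta\le C\mu$. Claims (i)–(iii) follow as in Section C. ∎

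**Proof of Corollary 4.3.** For large $K$, $\mu_n$ is small and $d\le2\mu_n^{-4/5}\le n^{1/3}$. This gives $d+\log p\le n\mu_n^2$ and the upper bound on $m$ in (6). The inequality $s\le\mu_n^{-6/5}$ gives $\sqrt sd^{-2}\le\mu_n$, and (7) is immediate.

If $\mathbf X_S$ has a positive density, the essential oscillation of $f^*$ is the sum of those of its components. Each of these is at least $2\tau$, so $s\tau\le B$. Hence $Ks\le B/\mu_n\le m$. ∎

### E Proof of Theorem 4.4

We embed the problem of testing whether a vector lies in an orthant. The moment-matching priors for that problem are due to Juditsky and Nemirovski [12]; see also [2, Theorem 3.6]. In this section, $o(1)$ refers to $n\to\infty$.

**Step 1: a family of laws.** Put

$$q=\lceil\log n\rceil,\qquad N=\lceil eqn^{1/3}\rceil,\qquad b=1/N,\qquad\kappa=1/(8B).$$

Divide $[0,1]$ into $N$ equal bins. Let $H$ equal $(i-\frac{N+1}2)\sqrt{12/(N^2-1)}$ on bin $i$. It has mean zero, unit norm, $|H|\le\sqrt3$, and jumps larger than $3b$. Let $\chi_i$ equal $-1$ on the left half of bin $i$, $1$ on its right half, and zero elsewhere.

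For $\theta\in[-q^2b,b]^N$, define $g_1=H+\sum_i\theta_i\chi_i$, $g_2=\frac12\sum_i\chi_i$, and

$$p_\theta(\mathbf x,y)=1+\kappa g_1(y)\psi_{11}(x_1)+\kappa g_2(y)\psi_{21}(x_2).$$

For large $n$ this is a density bounded below by $1/2$, under which $\mathbf X$ and $Y$ are each uniform. For mean-zero $u(Y)$,

$$Au=\mathbb E[u\mid\mathbf X]=\kappa\langle u,g_1\rangle\psi_{11}+\kappa\langle u,g_2\rangle\psi_{21}.\tag{23}$$

**Step 2: the optimal transformations.** For $t\in[0,b]$, let $a_i=(\theta_i+t/2)_+$ and $h_t=H+\sum_ia_i\chi_i$. Since $a_i\le3b/2$, the function $h_t$ is nondecreasing. Also

$$\langle h_t,g_1\rangle=1+O(b^2),\qquad\langle h_t,g_2\rangle=\frac1{2N}\sum_ia_i\in[0,3b/4].$$

By continuity, some $t\in[0,b]$ solves $t\langle h_t,g_1\rangle=\langle h_t,g_2\rangle$. If all $\theta_i\le0$, we take the solution $t=0$. If at least $N/3$ of the $\theta_i$ equal $b$, every solution has $t\ge b/7$.

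Set $h^*=h_t/\|h_t\|$ and $f^*=Ah^*$. By (23),

$$f^*=\kappa\langle h^*,g_1\rangle(\psi_{11}+t\psi_{21}),\qquad R^2=\kappa^2(1+o(1)).$$

We check that this pair solves (1). Write $g_1+tg_2=h_t+r$, where $r=\sum_i\min(\theta_i+t/2,0)\chi_i$. Then $r\perp h_t$, and $\langle h,r\rangle\le0$ for all nondecreasing $h$. For a nondecreasing mean-zero $h=ch^*+u$ with $u\perp h^*$, it follows that

$$\langle u,f^*\rangle=\kappa^2\langle h^*,g_1\rangle\langle h,r\rangle\le0.$$

Since $\|g_1-h_t\|=o(1)$, (23) also gives

$$\|Au\|^2\le\kappa^2(1/4+o(1))\|u\|^2\le(R^2-\kappa^2/2)\|u\|^2.$$

By the identity in (5), $h^*$ is the unique optimum, and Assumptions 2 and 3 hold. Assumption 1 holds because $\mathbf X$ is uniform, $|h^*|\le2$ and $f^*=\mathbb E[h^*\mid\mathbf X]$.

Consequently, $S=\{1\}$ and $\tau=\kappa$ if all $\theta_i\le0$. If at least $N/3$ coordinates equal $b$, then $S=\{1,2\}$ and $\tau\ge\kappa b/8$.

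**Step 3: the priors.** Let $y_0,\dots,y_q$ be the Chebyshev extreme points of $[-q^2b,0]$, and let $\ell_i$ be the value at $b$ of the $i$th Lagrange polynomial for these points. The $\ell_i$ sum to one and alternate in sign. Interpolating the Chebyshev polynomial $T_q$ therefore gives

$$\sum_i|\ell_i|=T_q(1+2/q^2)\le\cosh2<4.$$

The measures $\sum_i(\ell_i)_+\delta_{y_i}$ and $\delta_b+\sum_i(-\ell_i)_+\delta_{y_i}$ have equal moments of orders $0,\dots,q$, and their common mass is at most $5/2$. Normalize them to probability measures $\pi_0$ and $\pi_1$. Then $\pi_0$ is supported on $[-q^2b,0]$, and $\pi_1(\{b\})\ge2/5$. Under $\pi_1^{\otimes N}$, at least $N/3$ coordinates equal $b$ with probability $1-o(1)$.

**Step 4: the two mixtures are indistinguishable.** Condition on the bins that contain $Y_1,\dots,Y_n$. The law of these labels does not depend on $\theta$, and given them both mixtures are products over bins.

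Suppose that bin $i$ contains $n_i$ observations. Its likelihood ratio relative to $\theta_i=0$ is $\prod_l(1+\theta_iW_l)$, where the $W_l$ are the values of $\kappa\chi_i\psi_{11}/p_0$ at those observations. Under $p_0$ they are conditionally independent and centered, with variance at most $2\kappa^2\le1$.

Expand the product. Distinct monomials in the $W_l$ are orthogonal, and terms of degree at most $q$ cancel between the two priors. So the squared $L^2$ distance between the two mixed likelihood ratios is at most

$$4\sum_{k>q}\binom{n_i}k(q^2b)^{2k}.$$

We have $\mathbb E\binom{n_i}k\le(n/N)^k/k!$ and $q^4b^2n/N\le q/e^3$. By Jensen's inequality and summation over bins, the total variation distance between the mixtures is at most

$$N\Big(\sum_{k>q}\frac{(q/e^3)^k}{k!}\Big)^{1/2}\le N\Big(\sum_{k>q}e^{-2k}\Big)^{1/2}\le Ne^{-q}=o(1).$$

Every selector therefore errs with probability at least $1/2-o(1)$ under some law with $\tau\ge\kappa b/8\asymp n^{-1/3}/\log n$. This proves the theorem when $\sqrt{\log p/n}\le n^{-1/3}/\log n$.

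**Step 5: large $p$.** In the remaining case $p\to\infty$. Put $t=\sqrt{\log p/n}\le1$ and consider the densities

$$1+\kappa H(y)\{\psi_{11}(x_1)+t\psi_{j1}(x_j)\},\qquad j=2,\dots,p.$$

Under the $j$th law, $Au=\kappa\langle u,H\rangle(\psi_{11}+t\psi_{j1})$ for mean-zero $u(Y)$. Hence $h^*=H$, $S=\{1,j\}$, $\tau=\kappa t$, and Assumptions 1–3 hold.

The Kullback–Leibler divergence of each law from the law with $t=0$ is at most the corresponding $\chi^2$ divergence, which is at most $2\kappa^2t^2$. By Fano's inequality, the largest error probability is at least

$$1-\frac{2\kappa^2\log p+\log2}{\log(p-1)}\ge\frac13.\qquad∎$$
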